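# Distance-Aware Influence Maximization under Linear Thresholds: All Inhabited Locations in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distance-aware influence maximization (DAIM) asks for $k$ seeds whose influence is concentrated near a promoted location. A single location can be solved in nearly linear time, but different locations need different seeds, and solving them one by one takes quadratic time. We show that under the linear threshold model, on any directed network with $n$ nodes and $m$ edges, all *inhabited* locations can be solved together in expected time $\tilde O(m+n)$. A location is inhabited if some user has at least inverse-polynomial weight there, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. With high probability the seeds are $(1-1/e-\epsilon)$-approximate for all these locations and all budgets. The result rests on an index of size $\tilde O(n)$ that does not depend on user weights. For any fixed weighted set of $t$ users, it selects seeds from the whole network in expected time $\tilde O(t)$. It therefore answers multi-location queries in time nearly linear in the local population. Under the Strong SetDisjointness Conjecture, no index of nearly linear size has a better exponent. Under the Strong Exponential Time Hypothesis, the all-locations problem needs almost quadratic time in the independent cascade model.

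**Index Terms**—Influence maximization, distance-aware, linear threshold model, reverse influence sampling, PageRank

## 1 Introduction

Influence maximization selects $k$ users of a social network so that a cascade started from them reaches as many users as possible. Kempe et al. [1] gave a $1-1/e-\epsilon$ approximation under the independent cascade (IC) and linear threshold (LT) models. Reverse influence sampling [3], [4] made this guarantee practical, and it is now attainable in nearly linear time for every budget [5], [6].

**Motivation.** Wang, Zhang, Zhang and Lin [2] observed that a shop cares mainly about nearby users. In their DAIM problem, a user's weight decays exponentially with the distance to a query location. They asked for an index that serves many such queries online, and they raised the further question of promoting several stores together.

Their RIS-DA index has an approximation guarantee. However, the number of samples it reads for one query grows linearly with $n$, even when few users live near the location. Its offline phase also solves a separate instance at each pivot location. Ideally, a local promotion would cost time proportional to the local population. The whole map would then cost about as much as one global instance.

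**Example 1.** *Suppose $\Theta(n)$ small villages receive news through a shared backbone of $\Theta(n)$ accounts, which relay it along long chains. The best seed for a village may lie anywhere on the backbone, and one reverse sample started in a village may contain $\Theta(n)$ nodes. Writing down one sample per village can already take $\Theta(n^2)$ time.*

**Challenges.** There are two obstacles. *Firstly*, a query needs many independent reverse samples, although its users are unknown when the index is built and it has no time to read a sample. *Secondly*, every node is a potential seed. A node of large marginal gain can sit in the middle of a long sample, between nodes of small gain, and we must find it without scanning.

For the first obstacle, we order the nodes by PageRank and store pieces of samples that end at the next node of higher rank. Every node lies in few pieces, and a sample is a concatenation of few pieces. For the second, we define a density on subpaths of a sample. It tends to stay high at every scale around a node of large gain, and it rises only rarely along a sample. These two facts let us prune long blocks of nodes with one test each.

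**Contributions.** All approximation guarantees below are $1-1/e-\epsilon$ and hold with high probability.

- Every LT network, cyclic or not, has an index of size $\tilde O(n)$ that is built in time $\tilde O(m+n)$. It handles any fixed weighting of $t$ users, for all budgets at once, in expected time $\tilde O(t)$ (Theorem 1).
- Under LT, DAIM is solved for all inhabited locations and all budgets in total expected time $\tilde O(m+n)$ (Theorem 2). To our knowledge, the best bound that follows from published work is quadratic. The linear dependence on $t$ in Theorem 1 is what makes the reduction possible.
- Under LT, multi-location queries take time nearly linear in the number of stores plus the local population, and users may move (Theorem 3). Under the Strong SetDisjointness Conjecture, this exponent is optimal for indexes of nearly linear size, already for two stores (Theorem 4).
- The paper [2] works in the IC model. Under the Strong Exponential Time Hypothesis (SETH), Theorem 2 fails there, even if the probabilities entering each node sum to at most $1+\eta$ for a fixed $\eta>0$ (Theorem 5).

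The results are asymptotic. The hidden factors are large, and we report no experiments.

**Roadmap.** Section 2 defines the problem. Section 3 builds the index and its sampler, and Section 4 selects the seeds. Section 5 treats distance-aware queries and the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 Background

Section 2.1 states the problem, and Section 2.2 collects the tools. Table 1 lists the main notation.

| Notation | Meaning |
|---|---|
| $B(v,u)$ | LT weight of the edge from $u$ to $v$ |
| $w,\ t,\ W$ | user weights, size of their support, and their sum |
| $F(S),\ OPT_k$ | weighted spread, and its optimum with $k$ seeds |
| $h,\ B^*$ | PageRank potential and reversed kernel |
| $\mu(\sigma),\ M(\sigma),\ D(\sigma)$ | reference mass, uncovered mass and density of a path |
| $U_S(u)$ | demand for pieces of $u$ |

TABLE 1. Notation

### 2.1 Problem Definition

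**Diffusion Model.** Let $\mathcal G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. The edge from $u$ to $v$ has weight $B(v,u)\ge0$, where $\sum_uB(v,u)\le1$. A *walk* moves from $v$ to $u$ with probability $B(v,u)$, and dies with the remaining probability. Its *reverse reachable (RR) path* is its longest initial segment with no repeated node.

By the live-edge description of LT [1], the probability $I(S,v)$ that $S$ activates $v$ equals the probability that the RR path from $v$ meets $S$.

**Definition 1 (Audience).** *An audience is a list of $t$ nodes with positive weights $w(v)$. All other nodes have weight zero. Its spread function is $F(S)=\sum_vw(v)I(S,v)$, and $OPT_k=\max_{|S|\le k}F(S)$.*

The function $F$ is monotone and submodular. The *gain* of $u$ with respect to $S$ is $F(S\cup\{u\})-F(S)$. We scale the weights so that $\max_v w(v)=1$, and put $W=\sum_vw(v)$. If $k\ge t$, the audience itself is an optimal seed set. If $k\le t$, its $k$ heaviest members show that $OPT_k\ge kW/t$.

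**Problem Statement.** In DAIM each user has a position in the plane. A location $q$ defines the weights $w(v,q)=ce^{-\alpha d(v,q)}$, where $c,\alpha>0$ are fixed and $d$ is Euclidean distance. We write $I_q$ and $OPT_q^k$ for the resulting spread and optimum. A multi-location query is a set $Q$ of stores, with weights $\max_{q\in Q}w(v,q)$.

### 2.2 Preliminary

We use the real RAM and assume $\epsilon\ge1/n$. "With high probability" (w.h.p.) means with failure probability at most any prescribed inverse polynomial in $n$. The letter $C$ denotes a sufficiently large constant. We take $\epsilon$ small and prove ratios $1-1/e-O(\epsilon)$, so rescaling $\epsilon$ gives the stated ones. For a node sequence $\sigma=(\sigma_0,\dots,\sigma_r)$, let $B(\sigma)=\prod_iB(\sigma_i,\sigma_{i+1})$.

#### 2.2.1 PageRank Potential

We first multiply $B$ by $1-\epsilon/n$. The probability $I(S,v)$ is a sum of terms $B(\sigma)$ over simple paths, so it changes by a factor in $[1-\epsilon,1]$. From now on $B$ denotes the scaled matrix.

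Cohen et al. [7] solve row or column diagonally dominant linear systems w.h.p. in time nearly linear in the number of nonzero entries. The overhead is polylogarithmic in the dimension, the condition number and the inverse accuracy. The system $h-hB=2\cdot\mathbf 1$ is of this kind and has polynomial condition number. Solving it with residual at most 1 in every coordinate gives a row vector $h$ with $1\le h-hB\le3$. Since $h=(h-hB)\sum_{j\ge0}B^j$, we have

$$h\ge1,\qquad hB\le h,\qquad \|h\|_1\le3n^2/\epsilon .$$

Hence $B^*(y,x)=h(x)B(x,y)/h(y)$ has row sums at most 1, and defines a *reversed walk*. If $\bar\sigma$ is $\sigma$ read backwards, then

$$\mu(\sigma):=h(\sigma_0)B(\sigma)=h(\sigma_r)B^*(\bar\sigma).\tag{1}$$

#### 2.2.2 Parameters

We set

$$K=\lceil\log_2n\rceil,\qquad R=C\log^2n,\qquad J=\lceil C\epsilon^{-1}\log n\rceil,$$

$$\theta=\frac{\epsilon}{2(3K+4)(J+1)},\qquad \Gamma=C\theta^{-2}\log n,\qquad L_0=\lceil8CR\epsilon^{-3}\log n\rceil .$$

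By the Chernoff bound, if $Y$ is Poisson and $a\ge\Gamma/2$ is fixed, then w.h.p.

$$\mathbb E Y\ge(1+\theta)a\ \Longrightarrow\ Y\ge a\ \Longrightarrow\ \mathbb EY\ge a/(1+\theta).\tag{2}$$

## 3 Sampling from the Index

Section 3.1 constructs the index. Section 3.2 uses it to sample RR paths, and Section 3.3 ensures that a query does not exhaust it.

### 3.1 Index Construction

Rank the nodes in increasing order of $\lfloor\log_2h\rfloor$, breaking ties by a uniformly random permutation. A *record* of a sequence is an entry that outranks all earlier entries. In particular, the first entry is a record.

**Definition 2 (Piece and Bank).** *To sample a piece of $u$, run a walk from $u$. Stop when it dies, steps to a node that outranks $u$, or steps to a node it has already visited. The nodes before this last step form the body, and the outcome of the step is the exit. A bank of size $L$ holds $L$ pieces of every node, all sampled independently.*

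**Lemma 1.** *W.h.p. the ranks have the following two properties.*

*(a) From every start node, the walk and the reversed walk have at most $R$ records w.h.p.*

*(b) In a bank of size $L$, w.h.p. every node lies in $O(LR)$ bodies.*

*Proof:* Fix a sequence. For each of the $O(\log n)$ values of $\lfloor\log_2h\rfloor$, the records with that value are among the left-to-right maxima of a random permutation of at most $n$ items. The number of such maxima is a sum of independent Bernoulli variables with means $1/i$, so it is $O(\log n)$ w.h.p. Both walks are independent of the permutation. Markov's inequality and a union bound over start nodes now give (a).

For (b), fix a node $z$ and sample one piece of every node. The expected number of bodies containing $z$ is $\sum_\sigma B(\sigma)$. Here $\sigma$ ranges over the simple paths that end at $z$ and whose first node has the highest rank on the path. For these paths $h(z)\le2h(\sigma_0)$, so (1) gives $B(\sigma)\le2B^*(\bar\sigma)$.

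The path $\bar\sigma$ starts at $z$ and ends at a record. The sum is therefore at most twice the expected number of records of the reversed walk from $z$, which is at most $2(R+1)$. Pieces are independent given the ranks, so the Chernoff bound proves (b). □

We fix such ranks. The index consists of $\tilde O(1)$ banks, each of size $\tilde O(1)$. Every step of the query algorithm that needs a bank has its own, so that bank is independent of all earlier steps. Queries do not modify the banks.

With alias tables, a step of a walk takes constant time. By Lemma 1, w.h.p. the banks have total size $\tilde O(n)$ and are built in time $\tilde O(m+n)$.

We concatenate all bodies into an array $A$, and list the occurrences of each node in $A$. A *compressed sequence* is a list of $\tilde O(1)$ intervals of $A$, each inside one body. It supports three operations in time $\tilde O(1)$.

1. *Find its first repeated node.* We store the $\tilde O(n)$ pairs $(i,j)$ with $A[i]=A[j]$, including $i=j$, in a planar range tree. For any two intervals, one query gives the first position of the later interval whose node occurs in the earlier one.
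2. *Find its first node in the current seed set $S$.* The query keeps the $\tilde O(1)$ occurrences of each seed in a balanced search tree.
3. *Count its nodes in a given band, or find the $i$-th of them.* The *bands* are the sets $Z_\tau=\{z:\tau\le h(z)<(1+\theta)\tau\}$, where $\tau$ is a power of $1+\theta$. Only $\tilde O(1)$ bands are nonempty, and we store the sorted positions of each.

### 3.2 Pools of RR Paths

To *stitch* from $v$, take a piece of $v$. If its exit is a node that outranks $v$, continue with a piece of that node, and so on. By the strong Markov property, this simulates a walk at least until its death or first repetition. The pieces start exactly at the records of the walk. Operation 1 therefore yields a correctly distributed RR path, which w.h.p. has at most $R$ intervals.

The *cut path* is the RR path stopped just before its first node in $S$. It is *free* if the RR path avoids $S$. When sampling a cut path, we check for a repetition or a seed before taking each piece. A piece of $u$ is then taken exactly when $u$ is a record of the cut path. Define the *demand*

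$$U_S(u)=\sum_vw(v)\Pr[u\text{ is a record of the cut path from }v].$$

It cannot increase when $S$ grows.

A *pool at scale $g$* is sampled as follows. Put $\lambda=\Gamma/g$ and draw a Poisson$(\lambda W)$ number of start nodes from $w/W$. Stitch a cut path from each, always taking a piece that this pool has not yet used.

**Lemma 2.** *Suppose $U_S(u)\le2L_0g$ for all $u$. Then a bank of size $\lceil6\Gamma L_0\rceil$ suffices w.h.p., and the pool agrees w.h.p. with a pool of independent cut paths. Each path costs $\tilde O(1)$ time. The pool paths through a given node can be listed in time $\tilde O(1)$.*

*Proof:* With an infinite bank, each path uses fresh pieces, so the paths are independent. The number of pieces of $u$ that they use is Poisson with mean $\lambda U_S(u)\le2\Gamma L_0$. W.h.p. the finite bank therefore gives the same pool.

Each piece belongs to at most one path, and we record that path in a dictionary. The paths through a node are found from its $\tilde O(1)$ occurrences in $A$. □

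### 3.3 Relieving Overloaded Nodes

To meet the hypothesis of Lemma 2, we turn nodes of high demand into seeds. We keep $S$ as a sequence.

**Algorithm 1: Relieve$(g)$**

1. Take a new bank of size $L_0$.
2. Repeat $\lceil W/g\rceil$ times:
   - Draw a start node from $w/W$. Stitch a cut path for the current $S$ from unused pieces.
   - Append to $S$ every node outside $S$ whose $L_0$ pieces are now all used.

A path uses at most one piece of each node and no piece of a seed, so this bank never runs out.

**Lemma 3.** *Let $g\le W$. W.h.p. the following hold after Algorithm 1.*

*(a) $U_S(u)\le2L_0g$ for all $u$.*

*(b) Every set $X$ of nodes appended during this call satisfies $|X|\le\epsilon^3F(X)/g$.*

*Proof:* Let $\xi_i$ indicate that the $i$-th path uses a piece of $u$, and let $p_i$ be its mean given the earlier paths. If the final demand of $u$ exceeds $2L_0g$, then every $p_i>2L_0g/W$. In that case $\sum p_i>2L_0$, whereas always $\sum\xi_i\le L_0$. The process $\exp\big((1-1/e)\sum p_i-\sum\xi_i\big)$ is a supermartingale starting at 1, and it would end above $e^{L_0/4}$. This has probability at most $e^{-L_0/4}$, which proves (a).

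For (b), complete each cut path to a full RR path in the analysis. The full paths are independent. For a fixed set $X$, the number $Y_X$ of them that meet $X$ is binomial with mean at most $2F(X)/g$. Hence $\mathbb Ee^{Y_X}\le e^{4F(X)/g}$. A union bound shows that w.h.p., for all sets $X$ at once,

$$Y_X\le4F(X)/g+C|X|\log n .$$

Each appended node is a record of $L_0$ paths, and each path has at most $R$ records. So $L_0|X|\le RY_X$ for every set $X$ of appended nodes. Since $CR\log n\le L_0/2$, we get $|X|\le8RF(X)/(gL_0)\le\epsilon^3F(X)/g$. □

## 4 Seed Selection

In Sections 4.1 to 4.3, $S$ is fixed and satisfies the hypothesis of Lemma 2 at scale $g$. We show how to sample nodes of large gain. Section 4.4 turns this into a search algorithm.

### 4.1 Estimating the Density of a Path

For a path $\gamma$ that avoids $S$, let $\nu(\gamma)$ be $w(\gamma_0)$ times the probability that the RR path from $\gamma_0$ equals $\gamma$. Set $\nu(\gamma)=0$ for all other sequences. The free paths of a pool form a Poisson process of intensity $\lambda\nu$. The total mass of $\nu$ is at most $W$. Since $w\le1\le h$,

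$$\nu(\gamma)\le\mu(\gamma).\tag{3}$$

**Definition 3 (Density).** *Let $M(\sigma)$ be the $\nu$-mass of the paths that contain $\sigma$ as a consecutive subpath. If $\mu(\sigma)>0$, the density of $\sigma$ is $D(\sigma)=M(\sigma)/\mu(\sigma)$.*

For a single node $u$, $M(u)$ is its gain and $D(u)=M(u)/h(u)$. For a long path, $M(\sigma)$ can be exponentially small. Its density can still be estimated by splicing $\sigma$ into other samples.

Take a pool and a separate *continuation bank*. For the $j$-th pool path through $\sigma_0$, form a sequence in three parts:

- follow that pool path up to $\sigma_0$;
- follow $\sigma$;
- stitch from the last node of $\sigma$, always using the $j$-th piece of a node in the continuation bank.

Call $j$ a *success* if the RR path of this sequence contains all of $\sigma$ and avoids $S$. Let $\hat D(\sigma)$ be the number of successes divided by $\lambda h(\sigma_0)$. By Lemma 1(b), a continuation bank of size $O(\Gamma L_0R)$ suffices w.h.p.

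**Lemma 4.** *For a fixed $\sigma$, the number of successes is Poisson with mean $\lambda h(\sigma_0)D(\sigma)$, up to the failure events above. If $\sigma$ is compressed, this number is computed in time $\tilde O(1)$.*

*Proof:* Let $\pi$ range over the simple paths that avoid $S$ and end at $\sigma_0$. Pool paths with prefix $\pi$ arrive with intensity $\lambda w(\pi_0)B(\pi)$. Let $f(\pi)$ be the probability of success given $\pi$. Different values of $j$ use different pieces, so their continuations are independent. The count is thus Poisson with mean $\lambda\sum_\pi w(\pi_0)B(\pi)f(\pi)$.

Splitting an RR path at its occurrence of $\sigma$ gives

$$M(\sigma)=\sum_\pi w(\pi_0)B(\pi)B(\sigma)f(\pi).$$

So the mean is $\lambda M(\sigma)/B(\sigma)=\lambda h(\sigma_0)D(\sigma)$. There are $\tilde O(1)$ spliced sequences, and operations 1 and 2 decide each of them. □

### 4.2 Two Properties of the Density

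Fix a band $Z$ and a path $\gamma$. Draw a *shift* $x$ uniformly from $\{0,\dots,2^K-1\}$, and number the nodes of $\gamma$ that lie in $Z$ as $x+1,x+2,\dots$ in path order.

For $0\le\ell\le K$, a *block of level $\ell$* is the subpath from number $i2^\ell$ to number $(i+1)2^\ell-1$, provided both exist. It is a *left* block if $i$ is even, and a *right* block otherwise. Under inclusion, the blocks form at most $2(K+1)$ complete binary trees. Their leaves are the nodes of $\gamma$ in $Z$.

Both lemmas below use one observation. Let $\sigma$ begin and end in $Z$. Let $\sigma'$ range over its extensions on one fixed side that add a fixed number of $Z$-nodes and stop at the last of them. By (1), $\mu(\sigma')/\mu(\sigma)$ is the probability that the walk from the right end of $\sigma$, or the reversed walk from its left end, begins with that extension. These events are disjoint, so

$$\sum_{\sigma'}\mu(\sigma')\le\mu(\sigma).\tag{4}$$

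**Lemma 5.** *Let $u\in Z$ and $M(u)>0$. Draw $\gamma$ from $\nu$ conditioned on containing $u$, and draw a shift. With probability at least $\theta/2$, every block containing $u$ has density at least $D(u)/(1+\theta)$.*

*Proof:* The number given to $u$ is uniform modulo $2^K$ and independent of $\gamma$. Condition on this residue. Let $\beta_\ell$ be the block of level $\ell$ that contains $u$. It now has a fixed number of $Z$-nodes on each side of $u$, and $\beta_{\ell+1}$ extends it on a fixed side.

For any $\sigma$ of this shape, $\beta_\ell=\sigma$ holds exactly when $\gamma$ contains $\sigma$, because $\gamma$ is simple. This event has probability $M(\sigma)/M(u)$.

Put $Y_\ell=1/D(\beta_\ell)$, or $Y_\ell=0$ if $\beta_\ell$ does not exist. In the latter case no higher block exists either. Summing over extensions with $M(\sigma')>0$ and using (4),

$$\mathbb E[Y_{\ell+1}\mid\beta_\ell=\sigma]=\sum_{\sigma'}\frac{M(\sigma')}{M(\sigma)}\cdot\frac{\mu(\sigma')}{M(\sigma')}\le\frac{\mu(\sigma)}{M(\sigma)}=Y_\ell .$$

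The block $\beta_\ell$ determines all lower ones, so $(Y_\ell)$ is a nonnegative supermartingale. It reaches $(1+\theta)Y_0$ with probability at most $1/(1+\theta)\le1-\theta/2$. □

A *jump* is a block whose parent has at least $1+\theta$ times its density.

**Lemma 6.** *The number of jumps, averaged over the shift and integrated against $\nu$, is $O(W\theta^{-2}\log^2n)$.*

*Proof:* Write $\int$ for this average and integral. Fix $\ell<K$. We first count the jumps among left blocks of level $\ell$.

Let $\beta$ begin and end in $Z$ and have $2^\ell$ nodes in $Z$. If $M(\beta)>0$, let $\mathcal U(\beta)$ be the set of its right extensions $\sigma$ by $2^\ell$ further $Z$-nodes with $D(\sigma)\ge(1+\theta)D(\beta)$. Otherwise let $\mathcal U(\beta)=\emptyset$. Put $p(\beta)=\sum_{\sigma\in\mathcal U(\beta)}\mu(\sigma)/\mu(\beta)$. Then

$$\sum_{\sigma\in\mathcal U(\beta)}M(\sigma)\ge(1+\theta)\,p(\beta)M(\beta).$$

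For a path and a shift, let $N$ be the number of left blocks of level $\ell$ that are jumps. Let $P$ be the sum of $p(\beta)$ over all left blocks of level $\ell$. An occurrence of $\beta$ in a path is a left block with probability $2^{-\ell-1}$. Summing the last inequality over $\beta$ therefore gives

$$\int N\ge(1+\theta)\int P.\tag{5}$$

Next fix a shift and a start node, and run a walk, with repetitions allowed. Give each of its blocks $\sigma$ of level $\ell+1$, with left child $\beta$, the factor

$$(1+\theta)^{\mathbf 1[\sigma\in\mathcal U(\beta)]}\,e^{-\theta p(\beta)} .$$

Let $\Pi_b$ be the product of the first $b$ factors, or zero if the walk has fewer than $b$ such blocks. Given the walk up to the end of $\beta$, the next factor has mean at most $(1+\theta p(\beta))e^{-\theta p(\beta)}\le1$. Hence $\mathbb E\Pi_b\le1$.

If $\gamma$ has exactly $b$ blocks of level $\ell+1$, then $(1+\theta)^Ne^{-\theta P}\le\Pi_b$ on every walk that begins with $\gamma$. Group the paths $\gamma$ by start node, by length and by $b$. Within a group, the events that a walk begins with $\gamma$ are disjoint. By (3),

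$$\int(1+\theta)^Ne^{-\theta P}\le n^2\|h\|_1=:\Xi .$$

Apply the inequality $z\le\ln\Xi+e^z/\Xi$ to $z=N\ln(1+\theta)-\theta P$, and use (5). We obtain

$$\Big(\ln(1+\theta)-\frac{\theta}{1+\theta}\Big)\int N\le W\ln\Xi+1 .$$

The bracket is at least $\theta^2/8$, and $W\ge1$. So $\int N=O(W\theta^{-2}\log n)$.

For right blocks, read every path backwards and use the reversed walk. Seen from that end, the block boundaries are still uniformly shifted. By (1), inequality (3) bounds $\nu$ by reversed walks started with mass $h$, so the same argument applies. Summing over the $K$ levels proves the lemma. □

### 4.3 Pruning Rule

Fix a threshold $y\ge g$. Sample a *search pool*, independently of the pool and bank that define $\hat D$. Give each of its free paths an independent shift, and form the blocks of that path in every band.

**Rule 1.** A block $\sigma$ of level $\ell$ in band $Z_\tau$ *passes* if

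$$\hat D(\sigma)\ge T_\ell:=(1+\theta)^{3\ell+1}y/\tau .$$

Otherwise it *fails*, and all leaves below it are pruned.

A leaf is *live* if it and all its ancestors pass. Let $H$ be the set of nodes that occur as a live leaf.

**Lemma 7.** *W.h.p.*

$$\{u:M(u)\ge(1+\theta)^{3K+4}y\}\ \subseteq\ H\ \subseteq\ \{u:M(u)\ge y\}.$$

*In expected time $\tilde O(W/g+t)$ we can detect that $H$ is empty, or draw $t$ independent uniform nodes from it.*

*Proof:* There are polynomially many blocks, and they are independent of $\hat D$. Each satisfies $\lambda h(\sigma_0)T_\ell\ge\Gamma$. By Lemma 4 and (2), w.h.p. every block obeys

$$D(\sigma)\ge(1+\theta)T_\ell\ \Longrightarrow\ \sigma\text{ passes}\ \Longrightarrow\ D(\sigma)\ge T_\ell/(1+\theta).\tag{6}$$

*Inclusions.* A live leaf $u\in Z_\tau$ has $D(u)\ge y/\tau$, so $M(u)\ge y$.

Conversely, let $u\in Z_\tau$ have $M(u)\ge(1+\theta)^{3K+4}y$. Then $D(u)/(1+\theta)\ge(1+\theta)T_K$. The number of free search paths through $u$ that satisfy the conclusion of Lemma 5 is Poisson, with mean at least $\lambda M(u)\theta/2\ge\Gamma\theta/2$. W.h.p. there is such a path, and by (6) $u$ is live on it.

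*Sampling.* We keep the leaves not yet deleted as a union of maximal blocks, stored in a search tree weighted by their numbers of leaves. Initially these blocks are the roots, of which there are $\tilde O(W/g)$ in expectation. Draw a uniform remaining leaf by operation 3, and test it and its ancestors.

- If some test fails, delete the highest failing block. This replaces one stored block by at most $K$ others.
- Otherwise list the $\tilde O(1)$ leaves that carry the same node, and test them and their ancestors. Accept the node if the drawn leaf is the first live one in a fixed order.

Each draw takes $\tilde O(1)$ time. Live leaves are never deleted, and each node of $H$ has exactly one accepting leaf. The accepted nodes are therefore independent and uniform in $H$. A draw of a live leaf is accepted with probability $1/\tilde O(1)$. If $H$ is empty, all leaves are eventually deleted.

It remains to count deletions. A deleted block is either a root or a failing child of a passing parent. In the second case, by (6), the child has density below $(1+\theta)T_\ell$. Its parent has density at least $T_{\ell+1}/(1+\theta)=(1+\theta)^2T_\ell$. So the child is a jump. By Lemma 6, the expected number of jumps over all search paths and bands is $\tilde O(\lambda W)=\tilde O(W/g)$. □

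### 4.4 Search Algorithm

Algorithm 2 lowers a gain threshold geometrically. Each value of $g$ is a *phase*, and each value of $r$ is a *round*. Seeds are added in batches, so only $\tilde O(1)$ rounds, and hence $\tilde O(1)$ banks, are needed.

**Algorithm 2: Seed Selection**

Start with $S$ empty, and stop as soon as $S$ has $t$ entries. For $g=W,\ W/(1+\epsilon),\ W/(1+\epsilon)^2,\dots$, while $g\ge\epsilon W/t$:

1. Run Relieve$(g)$.
2. For $r=0,\dots,J$:
   - Form the set $H_r$ of Lemma 7 with threshold $y_r=g(1+\theta)^{(3K+4)r}$. If it is empty, end the phase.
   - Draw $u_1,\dots,u_t$ independently and uniformly from $H_r$.
   - Sample a new pool. Call $u_i$ *bad* if fewer than $\Gamma/(1+\theta)$ of its free paths contain $u_i$ and none of $u_1,\dots,u_{i-1}$.
   - Take the largest $i\ge 0$ such that, for every $j\le i$, at most $\epsilon j$ of $u_1,\dots,u_j$ are bad. Append $u_1,\dots,u_i$ to $S$.

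By Lemma 3(a), the hypothesis of Lemma 2 holds throughout the rounds of a phase. The count for $u_i$ is Poisson, with mean $\lambda$ times the gain of $u_i$ with respect to $S\cup\{u_1,\dots,u_{i-1}\}$. By (2), w.h.p. a node with gain at least $g$ is not bad, and a node that is not bad has gain at least $(1-\epsilon)g$.

**Lemma 8.** *W.h.p., if a phase ends without filling $S$, then every node has gain less than $(1+\epsilon)g$.*

*Proof:* Gains only decrease, so Lemma 7 gives $H_{r+1}\subseteq H_r$. It also shows that every node of $H_{r+1}$ still has gain at least $g$ after round $r$.

In round $r$, let $f_i$ be the fraction of $H_r$ with gain at least $g$ with respect to $S\cup\{u_1,\dots,u_i\}$. Let $i_0$ be the first $i$ with $f_i<1-\epsilon/4$, or $t$ if there is none. For $j\le i_0$, the gain of $u_j$ is below $g$ with conditional probability $1-f_{j-1}\le\epsilon/4$.

These indicators are thus dominated by independent Bernoulli$(\epsilon/4)$ variables. The running averages of the latter form a reverse martingale. By Doob's inequality, some average exceeds $\epsilon$ with probability at most $1/4$.

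Hence, with probability at least $2/3$ given the earlier rounds, the round appends at least $i_0$ nodes. Then either $S$ is full or $|H_{r+1}|\le(1-\epsilon/4)|H_r|$. By the choice of $J$, w.h.p. $S$ becomes full or some $H_r$ with $r\le J$ is empty. In the latter case every gain is below $y_{J+1}\le ge^{\epsilon/2}\le(1+\epsilon)g$. □

**Theorem 1.** *For every LT network, w.h.p. an index of size $\tilde O(n)$ can be built in time $\tilde O(m+n)$ with the following property. Let an audience of $t$ users be chosen independently of the index's random choices. In expected time $\tilde O(t)$, the index outputs a sequence of at most $t$ nodes. W.h.p., for every $k\le t$, its first $k$ entries (all of them, if there are fewer) have spread at least $(1-1/e-\epsilon)OPT_k$.*

*Proof:* Section 3.1 gives the size and construction time. Algorithm 2 has $\tilde O(1)$ phases and rounds. Each costs $\tilde O(W/g+t)$, and $W/g\le t/\epsilon$. We abort if a bank runs out. The second moment of the running time is polynomial in $n$ whatever the tests return, so the failure events add only $O(1)$ to its mean.

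Fix $k\le t$ and put $g^*=\epsilon\,OPT_k/k$. Then $\epsilon W/t\le g^*\le W$. Consider the phases with $g\ge g^*$.

*Case 1: these phases append fewer than $k$ entries.* The last of them has $g<(1+\epsilon)g^*$. At its end, Lemma 8 and submodularity give

$$OPT_k-F(S)\le k(1+\epsilon)^2g^*=O(\epsilon)\,OPT_k .$$

*Case 2: these phases fill the first $k$ positions.* By Lemma 3(b), Relieve$(g)$ fills at most $\epsilon^3OPT_k/g$ of these positions. The geometric sum over $g\ge g^*$ is at most $2\epsilon k$. So at least $(1-2\epsilon)k$ positions are filled by rounds.

Suppose a round at scale $g$ starts from $S$ and fills $i$ of the first $k$ positions. At least $(1-\epsilon)i$ of those nodes are not bad, so $F$ grows by at least $(1-\epsilon)^2ig$.

At the start of the round all gains are at most $(1+\epsilon)^2g$. This follows from Lemma 8 for the previous phase, and is trivial when $g=W$. Thus $OPT_k-F(S)\le k(1+\epsilon)^2g$. While this deficit is positive, the round multiplies it by at most

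$$1-(1-4\epsilon)\,i/k\le e^{-(1-4\epsilon)i/k}.$$

After $k$ positions, the deficit is at most $e^{-(1-6\epsilon)}OPT_k$.

The events used in both cases do not depend on $k$, so the guarantee holds for all $k$ together. □

## 5 Distance-Aware Queries

### 5.1 All Inhabited Locations

Fix a constant $a$. A location $q$ is *inhabited* if $w(v,q)\ge cn^{-a}$ for some user $v$. At every other location, all users together weigh less than $cn^{1-a}$.

**Theorem 2.** *Under LT, a table of size $\tilde O(n)$ can be computed in expected time $\tilde O(m+n)$ with the following property. W.h.p., simultaneously for all inhabited locations $q$ and all budgets $k$, it returns in time $O(k+\log n)$ a set $S$ of at most $k$ nodes with $I_q(S)\ge(1-1/e-\epsilon)OPT_q^k$.*

*Proof:* Take a square grid of spacing $\epsilon/\alpha$, and put $\rho=(a\ln n+\ln(n/\epsilon)+\epsilon)/\alpha$. The audience of a grid point $p$ consists of the users within distance $\rho$ of $p$, with weights $w(v,p)$.

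Each user belongs to $O((\alpha\rho/\epsilon)^2)=\tilde O(1)$ audiences. The nonempty audiences thus have total size $\tilde O(n)$, and they can be listed in that time. Build the index once and apply Theorem 1 to each of them. Store each audience with its sequence in a search tree. By a union bound, w.h.p. all the sequences are correct.

Given $q$ and $k$, look up the nearest grid point $p$. Return its audience if that has at most $k$ users. Otherwise return the first $k$ entries of its sequence.

The weights at $p$ and $q$ differ by a factor of at most $e^\epsilon$. At $q$, the users outside the audience weigh at most $\epsilon cn^{-a}\le\epsilon\,OPT_q^k$ in total. Hence

$$I_q(S)\ge e^{-2\epsilon}(1-1/e-\epsilon)(1-\epsilon)\,OPT_q^k .\qquad\square$$

### 5.2 Multi-Location Queries

The *local population* $t$ of a query $Q$ is the number of users whose weight is at least $\epsilon/n$ times the largest weight.

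**Theorem 3.** *Under LT, an index of size $\tilde O(n)$, built in time $\tilde O(m+n)$, answers a multi-location query w.h.p. with ratio $1-1/e-\epsilon$ in time $\tilde O(|Q|+t)$. Moving a user takes time $\tilde O(1)$. The times are expected and amortized. Queries and moves must be independent of the index's random choices.*

*Proof:* The index of Theorem 1 does not depend on positions. We keep the positions in Chan's planar nearest neighbor structure [8]. It has nearly linear size and supports queries, insertions and deletions in expected amortized polylogarithmic time.

One search per store gives the largest weight. Then, for each store, we repeatedly report and delete its nearest user until that user's weight falls below the cutoff. Afterwards we reinsert the deleted users. This lists the local population in time $\tilde O(|Q|+t)$.

The omitted users together weigh at most $\epsilon$ times the optimum. We apply Theorem 1 to the listed users, or return them all if $k\ge t$. □

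### 5.3 Lower Bounds

We assume both hypotheses below for randomized algorithms. In both reductions, users occupy sites so far apart that a user weighs less than $cn^{-3}$ at every site but its own.

The Strong SetDisjointness Conjecture [9] concerns sets $A_1,A_2,\dots$ of total size $N$. It states that a structure deciding whether $A_i\cap A_j=\emptyset$ in time $T$ needs space $\tilde\Omega(N^2/T^2)$.

**Theorem 4.** *Assume this conjecture, and fix $\delta\in(0,1)$. No index of size $\tilde O(m+n)$ for LT networks answers two-location queries with $k=1$ and ratio $0.6$ in time $\tilde O(t^{1-\delta})$.*

*Proof:* Create a node for each element $x$, and place all these nodes at one remote site. For each $x\in A_i$, create a user at site $q_i$ with an edge of weight 1 from $x$.

For $i\ne j$, the query $\{q_i,q_j\}$ has local population $|A_i|+|A_j|$. A common element has spread at least $2c$. Every other node has spread at most $(1+o(1))c$. So the index returns a common element whenever one exists, and hash tables verify the answer.

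Let $\Delta=N^{1/4}$ and $T=\Delta^{1-\delta}$. We answer a disjointness query as follows.

- If one set has fewer than $T$ elements, scan it.
- If both have fewer than $\Delta$ elements, use the index.
- Otherwise read the answer from a table, which needs $O(N^2/(T\Delta))$ entries.

The query time is $\tilde O(T)$ and the space is $\tilde O(\Delta^{-\delta}N^2/T^2)$. This contradicts the conjecture. □

For IC we use Theorem 1.3 of Abboud et al. [10]. Let $\mathcal A$ and $\mathcal A'$ each consist of $N$ subsets of a universe of size $N^{o(1)}$, where all sets in $\mathcal A'$ have size $s$. Let $\Lambda=2^{(\log N)^{1-o(1)}}$. Under SETH, for every fixed $\delta>0$, no $O(N^{2-\delta})$ time algorithm distinguishes the following two cases:

- some $A'\in\mathcal A'$ is contained in some $A\in\mathcal A$;
- $|A\cap A'|\le s/\Lambda$ for all pairs.

**Theorem 5.** *Assume SETH, and fix $\delta,\eta,\kappa\in(0,1)$. Under IC, no $O(n^{2-\delta})$ time algorithm finds a $\kappa$-approximate single seed for every location occupied by a user. This holds even if $m=O(n)$ and the probabilities entering each node sum to at most $1+\eta$.*

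*Proof:* If $s<\Lambda$, the second case says that all pairs are disjoint, which can be tested in almost linear time. So assume $s\ge\Lambda$.

Create a node for each $A_i\in\mathcal A$. For each element $j$, create a path $z_{j,1}\to\dots\to z_{j,N}$ of edges with probability 1. Add an edge of probability $\eta$ from $A_i$ to $z_{j,i}$ whenever $j\in A_i$. All these nodes occupy one remote site.

For each $A'\in\mathcal A'$ and $j\in A'$, put a user at site $q_{A'}$, with an edge of probability 1 from $z_{j,N}$. Then $n=N^{1+o(1)}$ and $m=O(n)$, and the incoming probabilities sum to at most $1+\eta$.

At $q_{A'}$, node $A_i$ has spread $c(\eta|A_i\cap A'|+o(1))$. Every other node has spread at most $(1+o(1))c$. If $A'$ is contained in a set of $\mathcal A$, the seed returned for $q_{A'}$ has spread at least $\kappa\eta sc$. For large $N$, it must then be a node $A_i$ with $|A_i\cap A'|>s/\Lambda$. Checking the $N$ returned seeds therefore distinguishes the two cases. □

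## 6 Related Work

**Influence Maximization in Social Networks.** Reverse sampling is due to Borgs et al. [3] and was refined by Tang et al. [4]. Seddighin [5] and Zhang [6] removed the factor $k$ from its running time, and [6] covers triggering models, including LT. These bounds are nearly linear in the network size for each instance. Stopping samples at seeds already chosen appears in Guo et al. [13]. Spending an $\epsilon$ fraction of the budget to make sampling cheaper appears in [6]. Algorithm 1 adapts these two ideas to the supply of stored pieces. Zhou et al. [18] use a linear system to bound influence from above.

Algorithm 2 combines decreasing thresholds [19] with adaptive sequencing [20], and its prefix rule is close to that of Chen et al. [21]. Those methods evaluate the whole ground set, which Lemma 7 avoids.

**Influence Maximization in Geo-social Networks.** The closest work is [2], which indexes DAIM with pivots and reverse samples. The comparison of nearby locations in Theorem 2 uses the same triangle inequality as their pivot bound. Li et al. [11] study query regions, and Li, Zhang and Tan [12] index samples by keyword. None of these papers bounds the query time nearly linearly in the number of targeted users. Under LT, Theorem 1 covers the weights of all three.

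**Random Walks.** Stitching precomputed walks goes back to Das Sarma et al. [14]. Łącki et al. [15] and Kapralov et al. [16] allocate segments according to how often nodes are visited. The logarithmic bound on records in a random order underlies Cohen's least-element lists [17]. The ingredients we believe to be new are the load bound for ranked pieces in Lemma 1 and the density pruning in Lemmas 4 to 7.

## 7 Conclusion

Under the LT model, one index of nearly linear size solves any fixed weighted influence maximization query in time nearly linear in its audience. As a result, all inhabited locations of a geo-social network can be solved in nearly linear total time. Multi-location queries can be answered with a conditionally optimal exponent.

Under SETH, the all-locations bound fails for IC once incoming probabilities may sum to $1+\eta$. We do not settle IC when these sums are at most 1, which includes the weighted cascade used in the experiments of [2]. Reverse samples there are trees, and we do not know how to detect collisions among their many pieces in nearly linear time.

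## References

[1] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *KDD*, 2003.

[2] X. Wang, Y. Zhang, W. Zhang, and X. Lin, "Efficient distance-aware influence maximization in geo-social networks," *IEEE TKDE*, vol. 29, no. 3, pp. 599–612, 2017.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *SODA*, 2014.

[4] Y. Tang, Y. Shi, and X. Xiao, "Influence maximization in near-linear time: A martingale approach," in *SIGMOD*, 2015.

[5] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[6] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[7] M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, "Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations," in *FOCS*, 2018.

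[8] T. M. Chan, "A dynamic data structure for 3-D convex hulls and 2-D nearest neighbor queries," *J. ACM*, vol. 57, no. 3, 2010.

[9] I. Goldstein, T. Kopelowitz, M. Lewenstein, and E. Porat, "Conditional lower bounds for space/time tradeoffs," in *WADS*, 2017.

[10] A. Abboud, A. Rubinstein, and R. Williams, "Distributed PCP theorems for hardness of approximation in P," in *FOCS*, 2017; arXiv:1706.06407.

[11] G. Li, S. Chen, J. Feng, K. Tan, and W. Li, "Efficient location-aware influence maximization," in *SIGMOD*, 2014.

[12] Y. Li, D. Zhang, and K. Tan, "Real-time targeted influence maximization for online advertisements," *PVLDB*, 2015.

[13] Q. Guo, S. Wang, Z. Wei, and M. Chen, "Influence maximization revisited: Efficient reverse reachable set generation with bound tightened," in *SIGMOD*, 2020.

[14] A. Das Sarma, S. Gollapudi, and R. Panigrahy, "Estimating PageRank on graph streams," in *PODS*, 2008.

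[15] J. Łącki, S. Mitrović, K. Onak, and P. Sankowski, "Walking randomly, massively, and efficiently," in *STOC*, 2020.

[16] M. Kapralov, S. Lattanzi, N. Nouri, and J. Tardos, "Efficient and local parallel random walks," arXiv:2112.00655, 2021.

[17] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, no. 3, 1997.

[18] C. Zhou, P. Zhang, J. Guo, X. Zhu, and L. Guo, "UBLF: An upper bound based approach to discover influential nodes in social networks," in *ICDM*, 2013.

[19] A. Badanidiyuru and J. Vondrák, "Fast algorithms for maximizing submodular functions," in *SODA*, 2014.

[20] E. Balkanski, A. Rubinstein, and Y. Singer, "An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model," in *STOC*, 2019.

[21] Y. Chen, T. Dey, and A. Kuhnle, "Best of both worlds: Practical and theoretically optimal submodular maximization in parallel," in *NeurIPS*, 2021.
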